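# The Price of Mixing for the Greedy Algorithm in the Sparse Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm for sparse linear contextual bandits whose arm features come from a mixture. Ichikawa et al. (2024) proved that one diverse component suffices for regret $\tilde O(s\sqrt T)$, where $s$ is the sparsity. Origin-symmetric features admit the better rate $\sqrt{sT}$, and we determine how much mixing this rate survives. With two arms, and a well-conditioned symmetric component mixed with an arbitrary one of weight $\eta\le 1/2$, the worst-case regret of greedy least squares is
$$\Theta\big(\sqrt{sT}+\eta^{3/2}s\sqrt T\big),$$
even when the support is known. The cause is selection bias, which adds up over many directions and hides an optimal arm. For general weights and eigenvalues, we find the rate up to a logarithmic factor that is free of $s$ and $T$. As consequences, greedy can have the optimal rate on two greedy-applicable distributions and lose a factor $\sqrt s$ on their average, and the guarantee of the thresholded Lasso bandit does not extend to mixtures. We also show that the regret bound of Ichikawa et al. for the Lasso is attained up to a constant.

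## 1 Introduction

In a sparse linear contextual bandit, the mean reward of an arm is the inner product of its feature with an unknown $s$-sparse vector in $\mathbb R^d$. The greedy algorithm always plays the arm that looks best under its current estimate. It can succeed when the randomness of the features does the exploring.

Oh, Iyengar, and Zeevi (2021) and Ariu, Abe, and Proutière (2022) proved such guarantees for features that are nearly symmetric about the origin. Ichikawa et al. (2024) removed this restriction. They call a feature distribution *greedy-applicable* if the Gram matrix of the selected arm has a compatibility constant bounded away from zero under every greedy policy. They show that this property survives mixing with any distribution, which gives regret $O(s\sqrt{T\log(dT)})$. They also propose their classes as assumptions for the thresholded Lasso bandit, whose guarantee under symmetry is $\tilde O(\sqrt{sT})$.

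The mixture theorem rests on the fact that extra rounds can only enlarge the Gram matrix. This suggests that a component of weight $1/2$ should cost only a constant factor. We show that it costs $\sqrt s$. The extra rounds let the policy sample a direction more often when that direction is overestimated. The resulting bias is a small fraction of a standard error in each direction, but it has the same sign in all of them.

Our main result gives the worst-case regret as a function of the mixture weight. For a well-conditioned symmetric component, greedy least squares keeps the optimal rate exactly when the other component has weight $O(s^{-1/3})$. The lower bound uses two arms and i.i.d. rounds. It holds for every isotropic symmetric component, and it persists after a uniform-sampling phase of length proportional to $T$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 contains the main bounds, Section 5 applies them to specific algorithms, and Section 6 concludes. Proofs are in the appendix.

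## 2 Related Works

Upper bounds for greedy under diverse features were given by Kannan et al. (2018), Sivakumar, Wu, and Banerjee (2020), Bastani, Bayati, and Khosravi (2021), and Kim and Oh (2024). On the negative side, Kannan et al. (2018) treat short warm starts with one parameter per arm, and Slivkins, Xu, and Zuo (2025) characterize linear regret through a failure of identifiability. In our instances the parameter is estimated at rate $t^{-1/2}$ in every direction. We know of no earlier lower bound that separates greedy least squares polynomially from $\sqrt{sT}$ with two arms and i.i.d. diverse features.

Lee, Hwang, and Oh (2025) noted that a step in the analysis of Ariu et al. (2022) implicitly needs features bounded in $\ell_2$ rather than $\ell_\infty$. Corollary 2 shows that, for mixtures with $\ell_\infty$-bounded features, no analysis can give the $\tilde O(\sqrt{sT})$ bound.

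The negative bias of adaptively collected means is well known (Nie et al. 2018). So is the fact that adaptivity can inflate the error of a single linear functional by a factor growing with the dimension (Lattimore 2023; Lin et al. 2023).

The closest construction is due to Hamidi and Bayati (2020). They stack independent blocks on which a misspecified Thompson sampler is biased, and then offer the choice between $0$ and an arm aligned with the total bias. Our construction follows this plan. In theirs, a schedule of action sets creates the bias once, and the estimate is then frozen. Here there is no schedule, and data keep arriving in all directions. The bias must therefore be renewed at every time scale, and it must survive observations of the hidden arm.

## 3 Preliminary

### 3.1 Problem Setup

In each round $t\le T$, a pair $(X_1^t,X_2^t)$ of vectors in $[-1,1]^d$ is drawn independently from a distribution $P$. The learner selects one of them, $x_t$, and observes $r_t=x_t^\top\beta^*+\epsilon_t$. The $\epsilon_t$ are independent standard Gaussians. We assume $\|\beta^*\|_1\le1$ and that $\beta^*$ is supported on a set $\mathcal S$ of size $s$. The regret is
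$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{k}X_k^{t\top}\beta^*-x_t^\top\beta^*\Big).$$

A *greedy policy* maximizes $X_k^{t\top}\beta_{t-1}$, where $\beta_{t-1}$ is determined by the past, and breaks ties uniformly. Let $\hat\beta_t$ be a least-squares estimate from the first $t$ rounds among vectors supported on $\mathcal S$. *Oracle greedy* is the policy $\beta_t=\hat\beta_t$. When $d=s$, it is the ordinary greedy algorithm.

We write $\|z\|_M^2=z^\top Mz$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ denotes a sufficiently large absolute constant.

### 3.2 Assumption for the Arm Feature Distribution

**Assumption 1.** $P=c\tilde P+(1-c)Q$, where $0<c\le1$ and $Q$ is arbitrary. The component $\tilde P$ is invariant under $(X_1,X_2)\mapsto(-X_1,-X_2)$, and for some $0<\gamma\le1$,
$$\tilde\Sigma:=\tfrac12\mathbb E_{\tilde P}[X_1X_1^\top+X_2X_2^\top]\succeq\gamma I .$$

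We call $\tilde P$ *isotropic* if $\tilde\Sigma=\gamma I$. Examples include random sign vectors and centered radial distributions. Throughout, we put
$$\eta=1-c,\qquad \mu=c\gamma,\qquad \kappa=\eta/\mu .$$

### 3.3 Basic Lemmas

For the analysis, we label each round by the component that generated it. Let $A_t$ and $S_t^A$ be the sums of $x_\tau x_\tau^\top$ and of $\epsilon_\tau x_\tau$ over the $\tilde P$-rounds $\tau\le t$. The first lemma uses the symmetry argument of Oh et al. (2021).

**Lemma 1.** Under any greedy policy, the increment $A_t-A_{t-1}$ is independent of the past and has mean $c\tilde\Sigma$. Given the whole sequence $(A_\tau)_{\tau\le T}$, the vector $S_t^A$ has law $\mathcal N(0,A_t)$.

In particular, the expected Gram matrix of the selected arm is at least $\mu I$, so $P$ is greedy-applicable. The next two lemmas are standard.

**Lemma 2** (Lai and Wei 1982; Abbasi-Yadkori, Pál, and Szepesvári 2011). Let $z_\tau\in\mathbb R^m$ be bounded and determined before $\epsilon_\tau$. Put $V_t=\sum_{\tau\le t}z_\tau z_\tau^\top$ and $S_t=\sum_{\tau\le t}\epsilon_\tau z_\tau$.

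1. For fixed $W\succ0$, we have $\mathbb E\|S_t\|^2_{(W+V_t)^{-1}}\le m\log\big(1+\mathbb E\operatorname{tr}(W^{-1}V_t)/m\big)$.
2. For fixed $a>0$, with probability at least $1-e^{-m}$, every $t$ with $V_t\preceq aI$ satisfies $\|S_t\|_2^2\le6am$.

**Lemma 3** (cf. Chu et al. 2011). Let $P$ be the law of $(\xi,-\xi)$ with $\xi$ uniform on $\{\pm1\}^d$, and let $T\ge1000s^2$. Every policy, even one that knows $\mathcal S$, has $R(T)\ge\sqrt{sT}/10$ for some $\beta^*$.

## 4 Investigation of the Regret under Mixing

Let $R^*(T)$ be the supremum of the regret of oracle greedy over all $\tilde P$, $Q$ and $\beta^*$ with given $s,d,c,\gamma$. Define
$$\Lambda=\sqrt s+\eta s\sqrt{\frac{\min(1,\kappa)}{\mu}} .$$

**Theorem 1.** If $d\ge s\ge C$ and $T\ge C(s/\mu)^9$, then
$$\Lambda\sqrt T\ \lesssim\ R^*(T)\ \lesssim\ \Lambda\sqrt{T\log(2+\kappa)} .$$
In particular, for $\gamma=1$ and $\eta\le1/2$,
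$$R^*(T)\asymp\sqrt{sT}+\eta^{3/2}s\sqrt T .$$

### 4.1 Lower Bound

The lower bound holds for a wider class of policies.

**Definition 1.** A greedy policy is *near-oracle* on an instance if, with probability at least $0.99$,
$$\|\beta_t-\hat\beta_t\|_1\le T^{-1/2}\qquad\text{for all }\ \mu T/s^2\le t<T .$$

The earlier $\beta_t$ are unrestricted. For example, $\beta_t=0$ gives uniform sampling.

**Theorem 2.** Let $s\min(1,\kappa)\ge C$. There is a finitely supported $Q$, with second arm identically zero, that has the following property. For every $T\ge C(s/\mu)^9$ there is a $\beta^*$ with $\min_{i\in\mathcal S}|\beta_i^*|\ge1/(4s)$ such that, for every isotropic $\tilde P$ and every near-oracle policy,
$$R(T)\gtrsim\eta s\sqrt{\frac{\min(1,\kappa)\,T}{\mu}} .$$

The exponent $3/2$ can be explained as follows when $\mu\asymp1$. A component of weight $\eta$ adds trace at most $\eta s$ per round to the expected Gram matrix. This is enough to change the sampling rate of about $\eta s$ directions by a constant factor. Each of them acquires a bias of order $-t^{-1/2}$, so the bias vector has length of order $\sqrt{\eta s/t}$. An aligned arm of length $\sqrt s$ is then underestimated by about $s\sqrt{\eta/t}$. That arm can be offered in about $\eta T$ rounds.

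### 4.2 Upper Bound

**Theorem 3.** Under Assumption 1, oracle greedy satisfies, for every $T$,
$$R(T)\lesssim\Lambda\sqrt{T\log(2+\kappa)}+\frac{s^4\log(2s)}{\mu^2}.$$

For $\mu\asymp1$, the usual confidence ellipsoid only gives $\sqrt{sT}+\eta s\sqrt T$. The proof gains a factor $\sqrt\eta$ by splitting the error into a term with known covariance and a remainder caused by $Q$.

### 4.3 Examples

**A discrete basis.** Take $\tilde P$ to be the law of $(\xi,0)$, with $\xi$ uniform on $\{\pm1\}^d$, and take $c=1/2$. In the instance of Theorem 2, the first arm is then discrete and independent of the second. It is selected with probability at least $1/4$ under every greedy policy, and $\mu=1/4$. So it is also a *discrete basis* in the sense of Ichikawa et al. (2024), and the regret is $\Omega(s\sqrt T)$.

**Mixing two good distributions.** The optimal rate can be lost even when both components enjoy it.

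**Corollary 1.** For $s\ge C$ there are distributions $P_1$ and $P_2$, both satisfying Assumption 1 with $\mu\ge1/2$, such that the following holds for all $T\ge Cs^9$. On each of $P_1$ and $P_2$, oracle greedy has $R(T)\lesssim\sqrt{sT}$ for every $\beta^*$. On $(P_1+P_2)/2$, it has $R(T)\gtrsim s\sqrt T$ for some $\beta^*$.

## 5 Application to Several Algorithms

**Greedy algorithm with the Lasso (Oh et al. 2021).** Here $\beta_t$ minimizes $\frac1t\sum_{\tau\le t}(r_\tau-x_\tau^\top\beta)^2+\lambda_t\|\beta\|_1$. Ichikawa et al. (2024, Lemma 4) take
$$\lambda_t=\lambda_t^\circ:=4\sqrt{(4\log t+2\log d)/t}.$$
Under Assumption 1, their bound reads
$$R(T)\lesssim\frac{s\sqrt{T\log(dT)}}{\mu}+\frac{s^2\log d}{\mu^2}.\tag{1}$$
The Lasso has a shrinkage bias, and this gives a simpler and larger lower bound.

**Theorem 4.** Let $\tilde P$ be isotropic, $s\ge2$, $\kappa s\ge1$ and $T\ge C(s/\mu)^9\log^2d$. There are $Q$ and $\beta^*$ on which this algorithm has
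$$R(T)\gtrsim\frac{\eta\, s\sqrt{T\log(dT)}}{\mu}.$$

Thus, for $c\le1/2$ and these horizons, (1) is tight in $s$, $d$, $T$ and $\mu$ simultaneously.

**Thresholded Lasso bandit (Ariu et al. 2022).** This algorithm computes the Lasso with $\lambda_t=\lambda_0\sqrt{2\log t\log d/t}$. It keeps the set $\hat{\mathcal S}$ of coordinates of magnitude above $4\lambda_t$, and then those among them of magnitude at least $4\lambda_t|\hat{\mathcal S}|^{1/2}$. It acts greedily on the least-squares fit over the remaining coordinates.

**Corollary 2.** Let $\lambda_0^2\log d\ge64$. For all sufficiently large $T$, the thresholded Lasso bandit is near-oracle on the instances of Theorem 2. In particular, its regret is $\Omega(s\sqrt T)$ when $\gamma=1$ and $c=1/2$.

These instances have bounded features, a constant minimum eigenvalue, and nonzero coefficients of order $1/s$. Greedy-applicability therefore cannot replace relaxed symmetry in the $\tilde O(\sqrt{sT})$ guarantee.

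**Greedy algorithm with restarts.** In rounds $2^k\le t<2^{k+1}$, act greedily on the least-squares fit over $\mathcal S$ computed only from rounds $2^{k-1}\le\tau<2^k$. Decoupling the design from the noise in this way is a known device (Auer 2002; Han et al. 2020). We record its effect for comparison.

**Theorem 5.** Under Assumption 1, this policy satisfies
$$R(T)\lesssim\Big(1+\frac{\eta}{\sqrt\mu}\Big)\sqrt{sT}+\frac{s^4\log(2s)}{\mu^2}.$$

With Lemma 3, this shows that the minimax rate for known support and constant $\mu$ is $\sqrt{sT}$. The loss in Theorem 1 comes from reusing adaptively selected data.

## 6 Discussion and Conclusion

Mixing preserves the diversity of the selected features, but it does not preserve the optimal regret of the greedy algorithm. For a well-conditioned symmetric component, the loss begins at weight $s^{-1/3}$ and reaches a factor $\sqrt s$ at constant weight. Perfect support recovery does not prevent it.

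Our results have three limitations. First, Theorem 1 is tight up to constants only for bounded $\kappa$, and we do not know whether the factor $\sqrt{\log(2+\kappa)}$ is needed. Second, the lower bounds are worst-case statements: $\beta^*$ depends on $T$, and we have not optimized the constants or the polynomial requirement on $T$. Third, the upper bounds use two arms. With more arms, symmetry no longer makes the Gram matrix independent of the policy.

## Appendix A: Proofs of the Lemmas in Section 3

### Proof of Lemma 1

Fix the policy parameter, and let $\pi(X)$ be the probability of selecting the first arm of the pair $X$. Then $\pi(-X)=1-\pi(X)$. For any bounded even function $f$, symmetry gives
$$\mathbb E_{\tilde P}[f(X_1)\pi(X)]=\mathbb E_{\tilde P}[f(X_1)(1-\pi(X))]=\tfrac12\mathbb E_{\tilde P}f(X_1),$$
and likewise for $X_2$. So the law of $A_t-A_{t-1}$ does not depend on the past, and its mean is $c\tilde\Sigma$.

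Given this increment and the past, $S_t^A-S_{t-1}^A$ has law $\mathcal N(0,A_t-A_{t-1})$. The pairs of increments are therefore i.i.d., and the second claim follows. ∎

### Proof of Lemma 2

Put $W_t=W+V_t$. Since $W_t^{-1}\preceq W_{t-1}^{-1}$ and the cross term has mean zero,
$$\mathbb E\|S_t\|^2_{W_t^{-1}}\le\mathbb E\|S_{t-1}\|^2_{W_{t-1}^{-1}}+\mathbb E\|z_t\|^2_{W_t^{-1}}.$$
Also,
$$\|z_t\|^2_{W_t^{-1}}=1-\frac{\det W_{t-1}}{\det W_t}\le\log\frac{\det W_t}{\det W_{t-1}}.$$
Summing, and using the AM–GM and Jensen inequalities, gives part 1.

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-p$, for all $t$,
$$\|S_t\|^2_{W_t^{-1}}\le\log\det(I+W^{-1}V_t)+2\log(1/p).$$
Take $W=aI$ and $p=e^{-m}$. When $V_t\preceq aI$, this gives $\|S_t\|_2^2\le2a(m\log2+2m)\le6am$. ∎

### Proof of Lemma 3

Restrict to $\mathcal S$ and draw $\beta^*\sim\mathcal N(0,I/T)$. Both arms give the same information. So the posterior covariance before round $t$ is $\Omega_t=(TI+\sum_{\tau<t}\xi_\tau\xi_\tau^\top)^{-1}$, and
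$$\operatorname{tr}\Omega_t\ge s^2/\operatorname{tr}\Omega_t^{-1}\ge s/(2T).$$

Given the features, $\xi_t^\top\beta^*$ and its posterior mean are centered Gaussians with variances $s/T$ and $s/T-\xi_t^\top\Omega_t\xi_t$. The Bayes regret of round $t$ is at least the difference of their mean absolute values. This is at least
$$\sqrt{\frac2\pi}\ \frac{\mathbb E\operatorname{tr}\Omega_t}{2\sqrt{s/T}}\ \ge\ 0.19\sqrt{s/T}.$$

The expected regret of a round is at most $2\|\beta^*\|_2$, and $\Pr(\|\beta^*\|_1>1)\le s^2/T$. By Cauchy–Schwarz, parameters with $\|\beta^*\|_1>1$ contribute at most $0.07\sqrt{s/T}$ per round. Summing over $t$ proves the claim. ∎

We also use the following consequence of the Azuma–Hoeffding inequality. Take the sum of $\epsilon_\tau x_\tau$, or the sum of $x_\tau x_\tau^\top$ minus its compensator, over all rounds up to $t$ or over those with a given label. Each entry $E$ of such a sum satisfies
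$$\Pr(|E|>y)\le2e^{-y^2/(2t)}.\tag{2}$$

## Appendix B: Proofs of the Results in Section 4

In this appendix $\mathcal S=[s]$, and all features and Gram matrices are restricted to $\mathcal S$.

### Proof of Theorem 2

Fix a small absolute constant $\delta\le1/4$. The constant $C$ of the theorem is chosen large in terms of $\delta$. Constants hidden in $O(\cdot)$ **do not depend on $\delta$**.

#### Step 1: The instance

Let $m$ be the largest power of $4$ with $m\le s\min(1,\kappa)/2$. Thus $m\ge C/8$. Put $\ell=2\lfloor s/(2m)\rfloor$ and $\rho=\sqrt{m\ell}$. Then
$$s/2\le\rho^2\le s,\qquad \mu m/\rho^2\le\eta .$$

Let $H$ be the $m\times m$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. Its entries are $\pm1$, its rows are orthogonal, and its columns sum to $\sqrt m$. Define $h_j$ by repeating each entry of row $j$ consecutively $\ell$ times and padding with zeros. Let $u$ be the indicator vector of the first $m\ell$ coordinates. The vectors $e_j=h_j/\rho$ are orthonormal, and
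$$u=\frac{\rho}{\sqrt m}\sum_{j=1}^m e_j .$$

The distribution $Q$ gives probability $\delta\mu/(\eta\rho^2)$ to each pair $(h_j,0)$. It gives the remaining probability, which is at least $1-\delta$, to $(u,0)$. We call the corresponding rounds $h$-rounds and $u$-rounds.

Define
$$n_0=\Big\lceil\frac{\mu T}{\delta^4\rho^2m}\Big\rceil,\qquad\theta=n_0^{-1/2},\qquad\beta^*=b+\frac{\theta}{\rho^2}u,$$
where $b_i=(-1)^i/(2s)$ for $i\in[s]$. Since $\mu m/\rho^2\le\eta$, we have $n_0\le2\eta T/(\delta^4m^2)$. Hence, for large $C$,
$$\frac{\mu T}{s^2}\le n_0\le\frac{\eta T}{100},\qquad \frac{\delta^2\rho}{2}\sqrt{\frac m{\mu T}}\le\theta\le\delta^2\rho\sqrt{\frac m{\mu T}}\le\frac18.\tag{3}$$
It follows that $\|\beta^*\|_1\le1$ and $|\beta_i^*|\ge1/(4s)$ on $\mathcal S$. Because $\ell$ is even, $b$ is orthogonal to every $h_j$. So
$$u^\top\beta^*=\theta>0,\qquad e_j^\top\beta^*=\frac{\theta}{\rho\sqrt m}.$$

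Let $n_t$ count the $u$-rounds up to $t$ in which $u$ is selected. We will show that $n_T\le n_0$ with constant probability.

#### Step 2: A likely event

Let $B_t$ and $S_t^B$ be the sums of $x_\tau x_\tau^\top$ and $\epsilon_\tau x_\tau$ over the $h$-rounds up to $t$. Put $V_t=A_t+B_t$ and $S_t=S_t^A+S_t^B$. These sums exclude the $u$-rounds.

Let $p_t\in\mathbb R^m$ have $j$-th entry $1$, $1/2$ or $0$ according as $e_j^\top\beta_t$ is positive, zero or negative. Put $L_t=\sum_{\tau=0}^{t-1}p_\tau$. By Lemma 1, the compensator of $V_t$ is
$$D_t=\mu tI+\delta\mu\sum_jL_{t,j}\,e_je_j^\top,$$
where the two terms compensate $A_t$ and $B_t$ respectively.

Let $Z_t=(e_j^\top S_t)_{j\le m}$, and define $Z_t^A$ and $Z_t^B$ likewise. For $z\in\mathbb R^m$, write
$$\langle z\rangle=m^{-1/2}\sum_jz_j,\qquad\text{so that }\ |\langle z\rangle|\le\|z\|_2 .$$
Products $\circ$ and positive parts are entrywise. Define
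$$M_t=\sum_{\tau=1}^t\langle L_\tau\circ(Z_\tau-Z_{\tau-1})\rangle,\qquad t_0=\frac{\rho^2n_0}{\delta\mu m},\qquad\sigma_t=\sqrt{\mu m\max(t,t_0)}.$$
The definitions and (3) give, for $t\le T$,
$$t_0\ge\max(n_0,\,T/m^2),\qquad\frac\rho\theta=\sqrt\delta\,\sigma_0,\qquad\frac{\mu t\theta}{\rho}\le\delta^2\sigma_t.\tag{4}$$

**Lemma 4.** Under any greedy policy, with probability at least $0.995$, the following hold for all $t\le T$.

- (a) $\|V_t-D_t\|_{\rm op}=O(s\sqrt T)$ and $\|S_t\|_2=O(\sqrt{sT})$.
- (b) $\|Z_t\|_2=O(\sigma_t)$ and $\|Z_t^B\|_2=O(\sqrt\delta\,\sigma_t)$.
- (c) $|\langle Z_t\rangle|\le\delta^2\sigma_t$. If $t\ge t_0$, then $|M_t|\le\delta t\sigma_t$.
- (d) If $t\ge2t_0$, then $\sum_{t_0\le\tau<t}\langle(Z_\tau^A)^+\rangle\ge t\sigma_t/128$.

*Proof.* (a) The compensated versions of $A_t$ and $B_t$ are martingales with expected squared Frobenius norm at most $s^2T$. Also $\mathbb E\|S_T\|_2^2\le sT$. By Doob's inequality, except with probability $3\cdot10^{-4}$, the first two stay below $100s\sqrt T$ and $\|S_t\|_2$ stays below $100\sqrt{sT}$.

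By (4) and the assumption on $T$, we may assume $200s\sqrt T\le\delta\mu t_0$. Consider the scales $t_k=2^kt_0$, up to the first one that is at least $T$. By (4) there are $O(\log m)$ of them.

(b) On the event just described, $V_t\preceq3\mu t_kI$ and $B_t\preceq2\delta\mu t_kI$ for $t\le\min(t_k,T)$. Apply Lemma 2(2) to the projections on $e_1,\dots,e_m$ at each scale. For a given $t$, use the least $k$ with $t\le t_k$, for which $t_k\le2\max(t,t_0)$. The failure probability is at most $2e^{-m}$ per scale.

(c) The increments of $Z_t$ have conditional covariance at most $2\mu I$. The vector $L_\tau$ is determined before round $\tau$ and has entries in $[0,\tau]$. Hence $\langle Z_t\rangle$ and $M_t$ are martingales with variances at most $2\mu t$ and $2\mu t^3$. By Doob's inequality,
$$\max_{t\le t_k}|\langle Z_t\rangle|\le\delta^2\sqrt{\mu mt_k/2},\qquad\max_{t\le t_k}|M_t|\le\delta\sqrt{\mu m}\,(t_k/2)^{3/2},$$
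except with probability $O(\delta^{-4}/m)$ per scale. These bounds imply (c).

(d) Condition on a sequence $(A_t)$ with $\|A_t-\mu tI\|_{\rm op}\le100s\sqrt T$ for all $t\le T$. By Lemma 1, for $t_0\le\tau\le T$, the vector $Z_\tau^A$ is a centered Gaussian with covariance between $\mu\tau I/2$ and $2\mu\tau I$. So $\langle(Z_\tau^A)^+\rangle$ has mean at least $\sigma_\tau/(2\sqrt\pi)\ge\sigma_\tau/4$.

The map $z\mapsto\langle z^+\rangle$ is 1-Lipschitz. By the Gaussian Poincaré inequality, the standard deviation of $\langle(Z_\tau^A)^+\rangle$ is at most $\sigma_\tau\sqrt{2/m}$. Standard deviations are subadditive, so Chebyshev's inequality gives, for each $k\ge1$ with $t_k\le T$,
$$\sum_{t_0\le\tau<t_k}\langle(Z_\tau^A)^+\rangle\ge\frac18\sum_{t_0\le\tau<t_k}\sigma_\tau$$
except with probability $128/m$.

Given $t\ge2t_0$, take the largest $t_k\le t$. At least $t/8$ indices lie in $[t_k/2,t_k)$, and each has $\sigma_\tau\ge\sigma_t/2$. All terms are nonnegative, so (d) follows.

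The total failure probability is at most $3\cdot10^{-4}+O(\delta^{-4}m^{-1}\log m)$, which is below $0.005$ for large $C$. ∎

Next, let $Y_n$ be the sum of the first $n$ rewards obtained from $u$ in $u$-rounds, extended by independent $\mathcal N(\theta,1)$ variables if necessary. Each selection precedes its noise, so $Y_n$ is a random walk with $\mathcal N(\theta,1)$ steps. In particular $\theta Y_{n_0}\sim\mathcal N(1,1)$. By the Gaussian maximal inequality, the event
$$Y_{n_0}\le-1/\theta,\qquad\max_{n\le n_0}|Y_n|\le10/\theta\tag{5}$$
has probability at least $\Pr(\mathcal N(0,1)\le-2)-2e^{-40}\ge0.022$.

By a union bound, the events of Lemma 4, (5) and Definition 1 hold together with probability at least $0.007$. Steps 3 to 5 are deterministic on this intersection.

#### Step 3: Expansion of the estimator

Fix $t$ with $n_0\le t<T$ and $n_t\le n_0$. Let $\tilde\beta=\beta^*+V_t^{-1}S_t$ be the least-squares estimate that ignores the $u$-rounds.

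By (a) and (3),
$$\frac{\|V_t-D_t\|_{\rm op}}{\mu t}=O\Big(\frac{s^3}{\mu^2\sqrt T}\Big).$$
Hence $\mu tI/2\preceq V_t\preceq2\mu tI$, and
$$\mu t\,\|(V_t^{-1}-D_t^{-1})S_t\|_2=O(s^{7/2}/\mu^2)\le\delta^2\sigma_t .$$
The last inequality uses $\sigma_t\ge\sqrt{\mu T/s}$ and $T\ge C(s/\mu)^9$.

Put $w=(\mu t\,e_j^\top\tilde\beta)_{j\le m}$. We have $\mu t\,e_j^\top D_t^{-1}S_t=Z_{t,j}/(1+\delta L_{t,j}/t)$. The contribution of $\beta^*$ to $w$ has norm $\mu t\theta/\rho$. So (b) and (4) give, with error measured in $\ell_2$,
$$w=Z_t-\frac\delta t\,L_t\circ Z_t+O(\delta^2\sigma_t).\tag{6}$$
By (b) and (c),
$$\langle w\rangle=-\frac\delta t\langle L_t\circ Z_t\rangle+O(\delta^2\sigma_t),\qquad\text{and so }\ |\langle w\rangle|=O(\delta\sigma_t).\tag{7}$$

We now restore the $u$-rounds. Write $n=n_t$, $q=u^\top V_t^{-1}u$ and $\psi=u^\top\tilde\beta/q$. Then $q\ge\rho^2/(2\mu t)$ and $u^\top\tilde\beta=\rho\langle w\rangle/(\mu t)$. Hence $\psi$ has the sign of $\langle w\rangle$, and
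$$|\psi|\le2|\langle w\rangle|/\rho=O(\delta\sigma_t/\rho).\tag{8}$$
The normal equations $(V_t+nuu^\top)\hat\beta_t=V_t\tilde\beta+Y_nu$ give
$$\hat\beta_t=\tilde\beta+\frac{Y_n-nq\psi}{1+nq}\,V_t^{-1}u,\qquad u^\top\hat\beta_t=\frac{Y_n+\psi}{n+1/q}.\tag{9}$$

By (4), (5) and (8),
$$\mu t\|\hat\beta_t-\tilde\beta\|_2\le2\rho(|Y_n|+|\psi|)=O(\sqrt\delta\,\sigma_t).$$
By Definition 1, $\mu t\|\beta_t-\hat\beta_t\|_2\le\sigma_t/\sqrt m\le\delta\sigma_t$. Together with (6), these bounds give
$$(\mu t\,e_j^\top\beta_t)_{j\le m}=Z_t+z,\qquad\|z\|_2=O(\sqrt\delta\,\sigma_t).$$
By the definition of $p_t$,
$$p_{t,j}Z_{t,j}=(Z_{t,j}+z_j)^+-p_{t,j}z_j\ \ge\ (Z_{t,j}^A)^+-|Z_{t,j}^B|-2|z_j| .$$
Summing over $j$ and using (b), we obtain
$$\langle p_t\circ Z_t\rangle\ge\langle(Z_t^A)^+\rangle-O(\sqrt\delta\,\sigma_t).\tag{10}$$
Since $n_\tau$ is nondecreasing, (10) also holds at every time $\tau\in[n_0,t]$.

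#### Step 4: The bias keeps $\psi\le1/(2\theta)$

Suppose first that $t<t_0/\sqrt\delta$. By (4), $\sigma_t\le\delta^{-3/4}\rho/\theta$. Then (8) gives $|\psi|=O(\delta^{1/4}/\theta)$, which is at most $1/(2\theta)$ for small $\delta$.

Now suppose that $t\ge t_0/\sqrt\delta$, so that $t\ge2t_0$. Summation by parts gives
$$\langle L_t\circ Z_t\rangle=M_t+\sum_{\tau=0}^{t-1}\langle p_\tau\circ Z_\tau\rangle .$$
By (b), the terms with $\tau<t_0$ have total size $O(t_0\sigma_0)=O(\sqrt\delta\,t\sigma_t)$. Apply (10) and (d) to the other terms, and (c) to $M_t$. This gives
$$\langle L_t\circ Z_t\rangle\ge\Big(\frac1{128}-O(\sqrt\delta)\Big)t\sigma_t .$$
For small $\delta$, (7) now implies $\langle w\rangle<0$. Hence $\psi<0$.

#### Step 5: The arm $u$ is abandoned

Suppose that $n_t=n_0$ at some time $t<T$. Then $t\ge n_0$, so Steps 3 and 4 apply. With (5), they give $Y_{n_0}+\psi\le-1/(2\theta)$. By (3),
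$$\theta\Big(n_0+\frac1q\Big)\le\sqrt{n_0}+\frac{2\theta\mu T}{\rho^2}\le\Big(\frac1{10}+2\delta^2\Big)\sqrt T<\frac{\sqrt T}2 .$$
So (9) gives $u^\top\hat\beta_t<-T^{-1/2}$, and Definition 1 gives $u^\top\beta_t<0$. Therefore $n_{t+1}=n_0$. The count increases by at most one per round, so $n_T\le n_0$.

#### Step 6: The regret

Each round is a $u$-round with probability between $3\eta/4$ and $\eta$. By Chebyshev's inequality there are at least $\eta T/2$ of them, except with probability $16/(\eta T)$. This is at most $0.002$, because $\eta\ge\mu/s$.

Thus, with probability at least $0.005$, the policy loses $\theta$ in each of at least $0.49\,\eta T$ rounds. By (3) and the choice of $m$,
$$R(T)\gtrsim\eta T\theta\gtrsim\eta\rho\sqrt{\frac{mT}{\mu}}\gtrsim\eta s\sqrt{\frac{\min(1,\kappa)\,T}{\mu}}.\qquad∎$$

### Proof of Theorem 3

Fix $t\ge1$. In this proof, $B$ and $S^B$ are the sums over all $Q$-rounds up to $t$. Put
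$$V=A_t+B,\qquad\bar A=ct\tilde\Sigma\succeq\mu tI,\qquad\Gamma=\mathbb E_Q[X_1X_1^\top+X_2X_2^\top],\qquad\Delta=\hat\beta_t-\beta^*.$$
Then $\operatorname{tr}\Gamma\le2s$, $\mathbb E\operatorname{tr}B\le\eta ts$, and the compensator of $B$ is at most $\eta t\Gamma$.

The regret of round $t+1$ is at most $2$, and also at most $|(X_1^{t+1}-X_2^{t+1})^\top\Delta|$. By Cauchy–Schwarz, its conditional expectation is at most
$$\frac{2\|\Delta\|_{\bar A}}{\sqrt t}+\sqrt2\,\eta\|\Delta\|_\Gamma.\tag{11}$$

Let $\mathcal E_t$ be the event
$$\|A_t-\bar A\|_{\rm op}\le\frac{\mu t}{2s},\qquad B\preceq\eta t\Gamma+\frac{\mu t}{2s}I .$$
By (2), $\Pr(\mathcal E_t^c)\le\min\{1,4s^2e^{-\mu^2t/(8s^4)}\}$. So the first round and the events $\mathcal E_t^c$ contribute $O(s^4\log(2s)/\mu^2)$ to the regret.

Write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E_t}]$. On $\mathcal E_t$,
$$V\succeq\bar A/2+B\succeq(\mu t/2)I+B .$$

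**Case $\kappa\le1$.** Let $z=\bar A^{-1}S_t^A$. By Lemma 1, $\mathbb E zz^\top=\bar A^{-1}$. The normal equations give
$$V(\Delta-z)=S^B-Bz-(A_t-\bar A)z .$$
Using Lemma 2(1) for the first term and $B\preceq V$ for the second, we get
$$\begin{aligned}
\mathbb E'\|S^B\|^2_{V^{-1}}&\le s\log(1+2\kappa)\le2\kappa s,\\
\mathbb E'\|Bz\|^2_{V^{-1}}&\le\mathbb E'z^\top Bz\le\operatorname{tr}\Big(\big(\eta t\Gamma+\tfrac{\mu t}{2s}I\big)\bar A^{-1}\Big)\le2\kappa s+\tfrac12,\\
\mathbb E'\|(A_t-\bar A)z\|^2_{V^{-1}}&\le\frac{\mu t}{2s^2}\,\mathbb E\|z\|_2^2\le\frac1{2s}.
\end{aligned}$$
Hence $\mathbb E'\|\Delta-z\|^2_{\bar A}\lesssim1+\kappa s$.

Also $\mathbb E\|z\|^2_{\bar A}=s$, $\mathbb E\|z\|_\Gamma^2\le2s/(\mu t)$, and $\Gamma\preceq2s\bar A/(\mu t)$. Therefore
$$\mathbb E'\|\Delta\|_{\bar A}\lesssim\sqrt s,\qquad\mathbb E'\|\Delta\|_\Gamma\lesssim\sqrt{\frac{s(1+\kappa s)}{\mu t}}.\tag{12}$$
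Since $\eta^2/\mu=\eta\kappa\le1$, the $\mathbb E'$-expectation of (11) is $O(\Lambda/\sqrt t)$.

**Case $\kappa>1$.** On $\mathcal E_t$ we have $\bar A\preceq2V$, so
$$\|\Delta\|^2_{\bar A}\le2\|S_t^A+S^B\|^2_{V^{-1}}\le6\|S_t^A+S^B\|^2_{(\bar A+V)^{-1}} .$$
Since $\mathbb E\operatorname{tr}(\bar A^{-1}V)\le s(1+\kappa)$, Lemma 2(1) gives $\mathbb E'\|\Delta\|^2_{\bar A}\le6s\log(2+\kappa)$. Using $\Gamma\preceq2s\bar A/(\mu t)$, the $\mathbb E'$-expectation of (11) is $O(\Lambda\sqrt{\log(2+\kappa)/t})$.

In both cases, summing over $t$ completes the proof. ∎

### Proof of Theorem 1

The upper bound is Theorem 3, whose additive term is $O(\sqrt{sT})$ for the stated $T$.

Lemma 3, with $\tilde P=Q$, gives $R^*(T)\gtrsim\sqrt{sT}$. Let $C_1$ be the constant of Theorem 2, and take $C\ge C_1$. If $s\min(1,\kappa)\ge C_1$, apply Theorem 2 with $\tilde P$ the law of $\sqrt\gamma(\xi,-\xi)$. This gives the second term of $\Lambda$. Otherwise $\kappa<1$ and $\kappa s<C_1$. The square of the second term is then $(\eta\kappa)(\kappa s)s\le C_1s$, so the first bound suffices. ∎

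### Proof of Corollary 1

Use the instance of Theorem 2 with $\gamma=1$ and $c=3/4$. Write it as
$$P=\tfrac34\tilde P+\omega Q_h+(\tfrac14-\omega)Q_u .$$
Here $Q_h$ is uniform on the pairs $(h_j,0)$, $Q_u$ is the point mass at $(u,0)$, and $\omega=3\delta m/(4\rho^2)\le\delta/4$. Then $P=(P_1+P_2)/2$, where
$$P_1=(1-2\omega)\tilde P+2\omega Q_h,\qquad P_2=(\tfrac12+2\omega)\tilde P+(\tfrac12-2\omega)Q_u .$$
The lower bound for $P$ is Theorem 2.

Both $P_1$ and $P_2$ have $\mu\ge1/2$ and $\kappa\le1$. By (11) and (12), it suffices to prove $\eta\,\mathbb E'\|\Delta\|_\Gamma\lesssim\sqrt{s/t}$ for each of them.

For $P_1$, we have $\eta\Gamma=\frac32\delta\sum_je_je_j^\top\preceq\bar A/t$. So the first bound in (12) suffices.

For $P_2$, we have $\Gamma=uu^\top$. Let $n$ be the number of selections of $u$ in $Q_u$-rounds, and let $W_n$ be the sum of their noises, extended to a standard Gaussian random walk. Put $q=u^\top A_t^{-1}u$. As in (9),
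$$\|\Delta\|_\Gamma=\frac{|u^\top A_t^{-1}S_t^A+qW_n|}{1+nq}\le|u^\top A_t^{-1}S_t^A|+\frac{|W_n|}{n+1/q}.$$
On $\mathcal E_t$ we have $A_t\succeq tI/4$, so $1/q\ge N:=t/(4s)$.

Given any such $A_t$, Lemma 1 shows that the first term has mean at most $\sqrt q\le N^{-1/2}$. For the second term, apply Doob's inequality on $k\le N$ and on each range $2^iN<k\le2^{i+1}N$. Summing the resulting geometric series gives
$$\mathbb E\sup_k\frac{|W_k|}{k+N}\lesssim N^{-1/2}.\qquad∎$$

## Appendix C: Proofs of the Results in Section 5

For the Lasso we use the primal–dual witness argument (Wainwright 2009). In $\mathbb R^d$, put
$$G_t=\frac1t\sum_{\tau\le t}x_\tau x_\tau^\top,\qquad g_t=\frac1t\sum_{\tau\le t}\epsilon_\tau x_\tau,\qquad F(\beta)=G_t(\beta-\beta^*)-g_t .$$
A vector $\beta$ solves the Lasso exactly when $\|F(\beta)\|_\infty\le\lambda_t/2$ and $F_j(\beta)=-\operatorname{sign}(\beta_j)\lambda_t/2$ on its support. All solutions have the same fitted values, and hence the same $F$. So the solution is unique if $|F_j|<\lambda_t/2$ outside a set of coordinates on which $G_t$ is positive definite.

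Suppose $\lambda_t\ge\lambda_t^\circ$. By (2), except with probability $6/t^2$,
$$\|g_t\|_\infty\le\frac{\lambda_t}4,\qquad\|G_t-\bar G_t\|_{\max}\le\frac{\lambda_t}2,\qquad\Big\|\frac{A_t}t-c\tilde\Sigma\Big\|_{\max}\le\frac{\lambda_t}2.\tag{13}$$
Here $t\bar G_t$ is the compensator of $tG_t$, and $\|\cdot\|_{\max}$ is the largest absolute entry.

### Proof of Theorem 4

Put $a=\lambda_T/(32\mu)$ and $\theta=(s-1)a/2$. Define
$$\beta^*=(\underbrace{a,\dots,a}_{s-1},\tfrac12,0,\dots,0),\qquad u=(\underbrace{1,\dots,1}_{s-1},-2\theta,0,\dots,0).$$
Let $Q$ be the point mass at $(u,0)$. Then $u^\top\beta^*=\theta$.

Let $t_1=\lceil\sqrt T\rceil$. We have $\lambda_T\le2T^{-1/4}\lambda_{t_1}$, so the assumption on $T$ gives
$$\lambda_{t_1}\le\mu/8,\qquad3\theta\le\lambda_{t_1}/16 .$$
In particular $2\theta\le1/8$, and the instance satisfies the norm bounds. For $t\ge t_1$, $\lambda_t$ decreases and $t\lambda_t$ increases. With probability at least $0.9$, (13) holds for all $t_1\le t\le T$. We work on this event.

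Suppose that by a time $t\ge t_1$, the arm $u$ has been selected in $n\le t_1$ of the $Q$-rounds. For $y\in[-1/8,0]$, let $\beta^y$ have $s$-th coordinate $1/2+y$ and all other coordinates zero. Put $\Delta=\beta^y-\beta^*$. Then $\|\Delta\|_1\le1/4$ and $|u^\top\Delta|\le3\theta$. Since $G_t=A_t/t+(n/t)uu^\top$,
$$\|F(\beta^y)-\mu\Delta\|_\infty\le\frac{\lambda_t}4+\frac{\lambda_t}8+\frac{3\theta t_1}t\le\frac{7\lambda_t}{16}.$$

For $j\ne s$, we have $\mu|\Delta_j|\le\lambda_t/32$, so $|F_j(\beta^y)|<\lambda_t/2$. The coordinate $F_s(\beta^y)$ is above $-\lambda_t/2$ at $y=0$ and below it at $y=-1/8$. By continuity, some $\beta^y$ solves the Lasso. It is the only solution, because $(G_t)_{ss}\ge\mu-\lambda_t/2>0$.

This solution has $u^\top\beta^y<0$. By induction, $u$ is never selected in a $Q$-round after time $t_1$.

Since $\eta\ge\mu/s$, we have $t_1\le\eta T/4$, and with probability at least $0.9$ there are at least $\eta T/2$ rounds from $Q$. Hence
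$$R(T)\gtrsim\eta T\theta\gtrsim\frac{\eta s\sqrt{T\log(dT)}}{\mu}.\qquad∎$$

### Proof of Corollary 2

For large $T$, every $t\ge\mu T/s^2$ satisfies
$$\lambda_t^\circ\le\lambda_t\le\frac{\mu}{32s^{3/2}},$$
and with probability at least $0.99$, (13) holds for all such $t\le T$.

In the instance of Theorem 2, $\bar G_t-\mu I$ is positive semidefinite and supported on $\mathcal S\times\mathcal S$. So the restriction of $G_t$ to $\mathcal S$ is at least $\mu I/2$. Let $\check\beta$ be the Lasso restricted to $\mathcal S$. Its optimality conditions give
$$\|\check\beta-\beta^*\|_2\le\frac2\mu\cdot\frac{3\lambda_t\sqrt s}4\le\frac1{16s}.$$
For $j\notin\mathcal S$,
$$|F_j(\check\beta)|\le\frac{\lambda_t}4+\frac{\lambda_t}2\|\check\beta-\beta^*\|_1<\frac{\lambda_t}2 .$$
Thus $\check\beta$ is the unique Lasso solution.

Its entries on $\mathcal S$ have magnitude at least $3/(16s)>4\lambda_t\sqrt s$. Both thresholding steps therefore return $\mathcal S$, and the refit equals $\hat\beta_t$. The regret bound follows from Theorem 2. ∎

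### Proof of Theorem 5

Consider an epoch of length $t$, and use the notation of the proof of Theorem 3 for its data alone. The policy is fixed during the epoch, so its selected features and labels are independent of its noises. Given these features and labels, on $\mathcal E_t$, the error $\Delta$ has law $\mathcal N(0,V^{-1})$ with $V^{-1}\preceq2\bar A^{-1}$. Hence
$$\mathbb E'\|\Delta\|^2_{\bar A}\le2s,\qquad\mathbb E'\|\Delta\|_\Gamma^2\le\frac{4s}{\mu t}.$$
By (11), the next epoch, of length at most $2t$, has regret
$$O\Big((1+\eta/\sqrt\mu)\sqrt{st}+t\min\{1,4s^2e^{-\mu^2t/(8s^4)}\}\Big).$$
Summing over the powers of two $t\le T$ proves the theorem. ∎
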